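# Algorithmic instability without replica symmetry breaking in perceptron learning systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the zero-temperature binary perceptron, belief propagation (BP) loses stability exactly when the de Almeida–Thouless (AT) parameter $\gamma$ crosses one. We ask which other activation functions share this property. We use Gaussian patterns, activations with a Lipschitz BP update, and the TAP form of BP, and we take the large-size limit before the long-time limit. At every replica symmetric saddle point with positive overlap, we prove that $\gamma\le1$ forces the longitudinal multiplier $\lambda$ below one. The equivalence can therefore fail only through $\lambda\le-1$, which never occurs for log-concave activations. It does occur for the error-counting perceptron with a large margin at suitable temperature and load, where BP can be unstable with $\gamma$ arbitrarily close to $1/3$. For suitably tuned sums of two Gaussians, the overlap of BP started from zero follows cycles of any period or moves aperiodically, although the Gibbs measure is provably replica symmetric. Adding one scalar gain to the iteration restores the equivalence.

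## I. Introduction

A mean-field model of learning can be examined through its replica symmetric (RS) saddle point or through a message passing algorithm. Each has its own notion of stability. The saddle point is tested by the AT condition [1], and the algorithm by the growth of a perturbation of its messages. Kabashima found that the two tests agree for spin glasses and multiuser detection [2], and Bolthausen proved a corresponding theorem for the Sherrington–Kirkpatrick model [3]. The agreement has since been derived for generalized linear estimation [4].

Zhao, Qiu, Xie and Huang [5] established it for the zero-temperature binary perceptron [6,7]. Their analysis sets one mode aside on each side of the comparison. In the algorithm, the change of the cavity variance is negligible under independent perturbations of the messages. In the replica Hessian, the longitudinal mode is regarded as settled by the saddle point equations. Both are the mode in which the overlap itself moves. For which perceptrons can it be ignored?

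Here we answer this question. An inequality valid for all our activations shows that the longitudinal multiplier cannot reach $+1$ at an AT-stable saddle point. It can, however, pass below $-1$. This happens for the usual error-counting energy at a large margin and a suitable temperature. In another family it leads to chaos inside a phase that we prove to be replica symmetric.

The closest results on the longitudinal mode concern half-space constraints. At zero margin and at capacity, its stability is among the computer-assisted inputs of Refs. [8]. Nakajima [9] proved a monotonicity that gives a unique saddle point at every nonnegative margin. For general activations, the RS formula is known below an activation-dependent small load [10,11], and a variational formula at all loads has appeared for bounded log-activations [12]. Other failures of message passing are known. They arise from matrices with nonzero mean [13], from iterating the TAP equations without the correct time indices [14], and from the modulation instability on sparse graphs [15], which is the nearest relative of ours. Our patterns are centered and our iteration is the standard one.

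## II. Binary perceptron with a general activation

Let $A$ be a $P\times N$ matrix with independent $\mathcal N(0,1/N)$ entries, where $P/N\to\alpha$. Its rows are the rescaled patterns, with the labels absorbed. A measurable activation $U\ge0$ defines the Gibbs measure

$$
\frac1Z\prod_{\mu=1}^P U\big((AJ)_\mu\big),\qquad J\in\{\pm1\}^N. \tag{1}
$$

Ref. [5] treats $U=\mathbf 1_{(0,\infty)}$ with $\pm1$ patterns.

Write $z$ for a standard Gaussian variable and $\varphi_\sigma$ for the centered Gaussian density of variance $\sigma$. For $0<\sigma\le1$, put

$$
\phi_\sigma(w)=\ln\mathbb E\,U(w+\sqrt\sigma z),\qquad g_\sigma=\phi_\sigma'.
$$

The probability density $\nu_w(x)=U(x)\varphi_\sigma(x-w)e^{-\phi_\sigma(w)}$ has mean $w+\sigma g_\sigma(w)$ and variance $\sigma+\sigma^2g_\sigma'(w)$. Hence

$$
g_\sigma'>-1/\sigma. \tag{2}
$$

**Standing assumption.** The function $\phi_\sigma$ is finite, and $g'_\sigma(w)$ is bounded uniformly in $w$ and in $\sigma$ on compact subsets of $(0,1]$.

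This holds for all our examples. It also holds for log-concave $U$ that are not almost everywhere zero, since Prékopa's theorem gives $g_\sigma'\le0$.

Changing $w$ tilts $\nu_w$ exponentially, so the assumption makes these densities uniformly sub-Gaussian. The higher derivatives of $g_\sigma$ are multiples of their cumulants and are therefore bounded too. The heat equation gives

$$
\partial_\sigma g=\tfrac12g''+gg'. \tag{3}
$$

These bounds justify the differentiations below.

## III. Message passing and its state evolution

We use the TAP, or approximate message passing, form of BP:

$$
\begin{aligned}
\sigma^t&=1-|m^t|^2/N, & w^t&=Am^t-\sigma^tg^{t-1}, & g^t&=g_{\sigma^t}(w^t),\\
b^t&=\tfrac1N\textstyle\sum_\mu g'_{\sigma^t}(w^t_\mu), & h^{t+1}&=A^{\mathsf T}g^t-b^tm^t, & m^{t+1}&=\tanh h^{t+1}.
\end{aligned}\tag{4}
$$

It starts from $g^{-1}=0$ and $m^0=\sqrt{Q^0}\,\mathbf 1$, with $Q^0\in[0,1)$.

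We rely on the state evolution theorem for iterations with Lipschitz nonlinearities [16]. For fixed $t$, the empirical laws of $(w^s_\mu)_{s\le t}$ and $(h_i^{s+1})_{s\le t}$ converge in probability, in quadratic Wasserstein distance, to centered Gaussian laws. Their covariances are $\lim m^s\cdot m^{s'}/N$ and $\lim g^s\cdot g^{s'}/N$, respectively. By Eq. (3), replacing $\sigma^t$ and $b^t$ by their limits changes the iterates by $o(\sqrt N)$.

Thus $Q^t=\lim_N|m^t|^2/N$ obeys

$$
Q^{t+1}=T(Q^t),\qquad T=\mathsf Q\circ\mathsf F,\qquad
\mathsf F(q)=\alpha\,\mathbb E\,g_{1-q}(\sqrt qz)^2,\qquad
\mathsf Q(r)=\mathbb E\tanh^2(\sqrt rz).
$$

A *saddle point* is a fixed point $q\in(0,1)$ of $T$. We write $r=\mathsf F(q)$ and $\sigma=1-q$. The RS prediction for $N^{-1}\ln Z$ is then

$$
\Phi=\alpha\,\mathbb E\phi_\sigma(\sqrt qz)+\mathbb E\ln2\cosh(\sqrt rz)-r\sigma/2. \tag{5}
$$

Convergence of the messages is measured by

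$$
D^t=\lim_N|m^{t+1}-m^t|^2/N\ \ge\ \big(\sqrt{Q^{t+1}}-\sqrt{Q^t}\big)^2. \tag{6}
$$

We call $q$ *BP-stable* if it is an asymptotically stable fixed point of $T$ and $D^t\to0$ for all $Q^0$ near $q$.

## IV. The two multipliers of a saddle point

In this section, $g$ is evaluated at $\sqrt qz$, and $m=\tanh h$ with $h=\sqrt rz$. Define

$$
\gamma=\alpha\,\mathbb E[g'^2]\,\gamma_2,\qquad \gamma_2=\mathbb E(1-m^2)^2,\qquad \lambda=T'(q).
$$

The AT condition is $\gamma\le1$. Gaussian integration by parts and Eq. (3) give

$$
\mathsf F'(q)=\alpha\,\mathbb E[g'^2-2g^2g'],\qquad
\mathsf Q'(r)=\frac1r\,\mathbb E[hm(1-m^2)]>0. \tag{7}
$$

The quantities $\mathsf F'/\alpha$ and $\mathsf Q'$ are the longitudinal eigenvalues of the two diagonal blocks of the replica Hessian in Ref. [5]. The longitudinal determinant is therefore $\lambda-1$, just as the replicon determinant is $\gamma-1$. The Hessian shows no transition at $\lambda=-1$.

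**Theorem 1.** *At every saddle point, $a:=2r\mathsf Q'(r)/\sigma$ lies in $(0,1)$, and*

$$
\lambda<a+(1-a)\gamma .
$$

*In particular, $\gamma\le1$ implies $\lambda<1$.*

*Proof.* Equations (2) and (7) give $\lambda<a+\gamma\,\mathsf Q'/\gamma_2$. It remains to prove $\mathsf Q'/\gamma_2\le1-a$.

Let $[\,\cdot\,]$ be the average with density $f(h)\propto\operatorname{sech}^2(h)e^{-h^2/2r}$. Then $a=2[hm]$, and integration by parts gives $2[hm]+[h^2]/r=1$. Hence

$$
1-a=\frac{[h^2]}r>0,\qquad \frac{\mathsf Q'}{\gamma_2}=\frac{[hm]}{r\,[1-m^2]}.
$$

The Stein kernel $K(h)=f(h)^{-1}\int_h^\infty yf(y)\,dy$ satisfies $[h^2]=[K]$ and $[hm]=[K(1-m^2)]$.

Write $f=e^{-V(u)}$ with $u=h^2/2$. The derivative $V'(u)=2\tanh(h)/h+1/r$ decreases in $u$. Therefore

$$
K=\int_0^\infty e^{V(u)-V(u+s)}ds
$$

increases in $u$. Since $1-m^2$ decreases in $u$, Chebyshev's correlation inequality gives $[hm]\le[h^2][1-m^2]$, as required. ∎

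The bound $a<1$ holds for every $r>0$, with $\sigma=1-\mathsf Q(r)$. It says that $B(r)=r(1-\mathsf Q(r))^2$ is strictly increasing. This fact and the half-space case of Eq. (7) appear in Ref. [9].

## V. Stability criterion for the iteration

We also consider a *gain-controlled* iteration with a parameter $\epsilon\in(0,1]$. It uses

$$
m^{t+1}=\tanh(\chi^th^{t+1}),\qquad \chi^t=\big(\epsilon+(1-\epsilon)\,\mathsf Q^{-1}(Q^t)/\mathsf F(Q^t)\big)^{1/2},
$$

and the reaction term in $w^{t+1}$ becomes $\chi^t\sigma^{t+1}g^t$. The gain equals one at every saddle point. Stability is defined as before, using the overlap map of this iteration.

**Theorem 2.** *Let $q$ be a saddle point.*

*(a) It is BP-stable if $\gamma\le1$ and $\lambda>-1$. It is not BP-stable if $\gamma>1$ or $\lambda<-1$.*

*(b) If $U$ is log-concave, it is BP-stable if and only if $\gamma\le1$.*

*(c) If $\epsilon(1-\lambda)<2$, it is stable for the gain-controlled iteration if and only if $\gamma\le1$. If $\gamma\le1$ and $q$ is the smallest fixed point of $T$ in $[0,1)$, then for small $\epsilon$ this iteration, started from $m^0=0$, has $Q^t\to q$ and $D^t\to0$.*

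The proof is in Appendix A. We leave the marginal case $\lambda=-1$ undecided. Part (b) confirms the conclusion of Ref. [5] and extends it to every margin, every interval constraint and every convex loss.

Equation (7) shows how the equivalence can fail. When $g$ is large and $g'$ is positive, the term $g^2g'$ can be of order $1/\alpha$ while $\alpha g'^2$ is small.

An unbounded activation makes this explicit. Take $U(x)=\exp\big(x/\delta+(1-\delta)x^2/2\big)$ and $\alpha=\delta^3$, with $\delta$ small. Then

$$
g_{1-q}(w)=\frac{\delta^{-1}+(1-\delta)w}{\delta+(1-\delta)q},\qquad
\mathsf F(q)=\frac{\delta+\delta^3(1-\delta)^2q}{(\delta+(1-\delta)q)^2}.
$$

The function $\mathsf F$ decreases, so the saddle point is unique. As $\delta\to0$, it has $q\sim\delta^{1/3}$, $\gamma\to0$ and $\lambda\to-2$. The map $T$ sends $[0,5\delta]$ into $[1-o(1),1)$ and $[1/2,1)$ into $[0,5\delta]$. BP started from zero therefore alternates between almost no polarization and almost full polarization. Yet the coupling matrix $(1-\delta)A^{\mathsf T}A$ is positive semidefinite with norm below one, with high probability. Under this condition Glauber dynamics mixes rapidly in any external field [17].

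## VI. Instability of the error-counting perceptron

Let the energy count the patterns whose stability is below a margin $\kappa$ [6,7]. At inverse temperature $\beta$, the activation is

$$
U(x)=e^{-\beta}+(1-e^{-\beta})\mathbf 1\{x\ge\kappa\}.
$$

**Theorem 3.** *Fix $q\in(0,1)$ and $\gamma_*>0$, and put $r=\mathsf Q^{-1}(q)$. For large $\kappa$, there are $\alpha\sim r\sigma^2/\kappa^2$ and $\beta\sim\kappa^2/(2\sigma)$ for which $q$ is the only fixed point of $T$ in $[0,1)$. As $\kappa\to\infty$,*

$$
\gamma\to\gamma_*,\qquad \lambda\to a-3\gamma_*\,\mathsf Q'(r)/\gamma_2 . \tag{8}
$$

*If the second limit is below $-1$, then for large $\kappa$ we have $D^t\not\to0$ for all but countably many $Q^0$.*

The proof is in Appendix B. As $q\to0$, the second limit tends to $-3\gamma_*$. Thus for every $\gamma_*\in(1/3,1)$ there are error-counting perceptrons with AT parameter near $\gamma_*$ whose only saddle point is not BP-stable.

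The value of $\Phi$ is positive in these examples, so the failure occurs before the RS entropy vanishes. For this model we prove AT stability only, and not the exactness of the RS solution. For the next family we prove both.

## VII. Cycles and chaos in a replica symmetric phase

Fix $q_0\in(0,1)$ and $\tau>0$. Put $r_0=\mathsf Q^{-1}(q_0)$ and $v_0=1-q_0+\tau$. For $d>0$, $\theta\in(-1,1)$ and large $\kappa$, define

$$
U(x)=\sum_\pm e^{\pm d\kappa/v_0}\varphi_\tau(x-\kappa\mp d),\qquad
\alpha=\frac{r_0v_0^2}{\kappa^2}\Big(1+\frac{2\theta d}\kappa\Big). \tag{9}
$$

**Theorem 4.** *Fix $M>1$. Prescribe either (i) an integer $p\ge2$, or (ii) a sequence $s_t\in\{0,1\}$ with no two consecutive ones. There are $\theta$, $d$ and arbitrarily large $\kappa$ for which model (9) has a unique saddle point, with $\gamma<1/M$ and $\lambda<-M$, and BP started from $m^0=0$ behaves as follows.*

*In case (i), $Q^t$ converges to an attracting cycle of minimal period $p$.*

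*In case (ii), there are disjoint closed intervals $I_0,I_1$ and a time $t_0$ such that $Q^{t_0+t}\in I_{s_t}$ for all $t\ge0$.*

The oscillations have amplitude of order $1/\kappa$, independent of $N$. By Eq. (6), the messages fail to converge in case (i), and in case (ii) whenever infinitely many $s_t$ equal one. The proof, in Appendix C, reduces $T$ to the chaotic neuron map of Aihara, Takabe and Toyoda (with a different sigmoid), and then to the Nagumo–Sato map [18].

The Gibbs measure shows none of this behavior.

**Theorem 5.** *Fix $q_0$, $\tau>0$, $d$ and $\theta$. For all sufficiently large $\kappa$, let $q$ be the unique saddle point of model (9). As $N\to\infty$, the following hold in probability.*

*(a) $N^{-1}\ln Z\to\Phi$.*

*(b) Two independent Gibbs samples satisfy $J^1\cdot J^2/N\to q$.*

*(c) The gain-controlled iterates from $m^0=0$, with small $\epsilon$, compute the Gibbs mean: $|m^k-\langle J\rangle|^2/N\to0$ as $N\to\infty$ and then $k\to\infty$.*

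The proof is in Appendix D. The small-load theorems [10,11] do not give this result, because $U$ changes with $\alpha$ and $q$ tends to an arbitrary $q_0$.

The equivalence also fails for hard constraints. By Theorem 2(b), the number of intervals in the next statement is minimal. We do not claim Theorem 5 for these activations.

**Corollary 6.** *For every $M>1$ and $p\ge2$, there are a load $\alpha$ and an indicator $U$ of two intervals such that $T$ has an attracting cycle of minimal period $p$ and a saddle point with $\gamma<1/M$ and $\lambda<-M$.*

## VIII. Conclusion

The replica Hessian compares $\gamma$ and $\lambda$ with $1$, and the first comparison controls the second. BP also compares $\lambda$ with $-1$. This additional test is automatic for convex losses, but a perceptron with a non-convex loss can fail it while remaining replica symmetric. Non-convergence of BP is therefore not by itself evidence of replica symmetry breaking. The gain-controlled iteration with small $\epsilon$ does detect exactly the AT instability. It remains open how large a margin the error-counting perceptron needs for the two thresholds to separate.

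## Appendix A: Stability analysis of the iteration

We adapt the two-time argument of Ref. [3]. Let $C^t=\lim m^t\cdot m^{t+1}/N$, so that $C^0=0$ and $D^t=Q^t+Q^{t+1}-2C^t$. State evolution gives $C^{t+1}=\Psi(C^t;Q^t,Q^{t+1})$, where $\Psi(c;Q,\tilde Q)$ is defined in two steps.

1. Take centered Gaussians $(w,\tilde w)$ with variances $Q,\tilde Q$ and covariance $c$.
2. Take centered Gaussians $(h,\tilde h)$ with variances $\mathsf F(Q),\mathsf F(\tilde Q)$ and covariance $\alpha\mathbb E\,g_{1-Q}(w)g_{1-\tilde Q}(\tilde w)$. Set $\Psi=\mathbb E\tanh h\tanh\tilde h$.

Gaussian integration by parts gives

$$
\partial_c\Psi=\alpha\,\mathbb E\big[g'_{1-Q}(w)g'_{1-\tilde Q}(\tilde w)\big]\,\mathbb E\big[\operatorname{sech}^2h\operatorname{sech}^2\tilde h\big].
$$

This is continuous and equals $\gamma$ at $c=Q=\tilde Q=q$. If $\gamma>0$ and $Q,\tilde Q$ are near $q$, the functions $g$ are nonconstant. By the equality case of Cauchy–Schwarz, a nondegenerate pair $(w,\tilde w)$ then gives a nondegenerate pair $(h,\tilde h)$, and $\Psi^2<T(Q)T(\tilde Q)$.

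*Suppose $\gamma\le1$ and $Q^t\to q$.* Cauchy–Schwarz gives $\partial_c\Psi(c;q,q)\le\gamma$. The inequality is strict when $|c|<q$ and $\gamma>0$. Since $\Psi(q;q,q)=q$, we obtain $\Psi(c;q,q)>c$ for $-q\le c<q$.

Choose a subsequence along which $C^{t+1}\to c_*:=\liminf C^t$ and $C^t\to c\ge c_*$. Then $c_*=\Psi(c;q,q)$, which forces $c=c_*=q$. Thus $D^t\to0$.

*Suppose $\gamma>1$ and $q$ is BP-stable.* Start near $q$. The gap $e^t=\sqrt{Q^tQ^{t+1}}-C^t$ tends to zero, and it is always positive by the nondegeneracy above. Cauchy–Schwarz gives

$$
e^{t+1}\ge\Psi\big(\sqrt{Q^tQ^{t+1}};Q^t,Q^{t+1}\big)-\Psi(C^t;Q^t,Q^{t+1})=(\gamma+o(1))e^t,
$$

which is a contradiction.

If $\gamma\le1$ and $\lambda>-1$, Theorem 1 makes $q$ attracting. If $\lambda<-1$, it is repelling. This proves (a). For log-concave $U$, Eq. (7) gives $\lambda\ge0$, which proves (b).

With gain control, $r^t=\mathsf Q^{-1}(Q^t)$ obeys

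$$
r^{t+1}=(1-\epsilon)r^t+\epsilon\,\mathsf F(\mathsf Q(r^t)).
$$

The multiplier is $1-\epsilon(1-\lambda)$. It lies in $(-1,1)$ when $\gamma\le1$ and $\epsilon(1-\lambda)<2$. Both arguments about $C^t$ still apply, because the gains are positive and tend to one.

Finally, for small $\epsilon$ this scalar map is increasing on $[0,r]$. If $q$ is the smallest fixed point, the map lies above the identity on $[0,r)$, so the orbit of zero increases to $r$. This proves (c). ∎

## Appendix B: Large-margin analysis of the error-counting perceptron

Let $H(u)=\mathbb P(z>u)$, and define

$$
t(w)=\ln(e^\beta-1)+\ln H\Big(\frac{\kappa-w}{\sqrt\sigma}\Big),\qquad g_0=t',\qquad \pi=\frac1{1+e^{-t}}.
$$

Then

$$
g=\pi g_0,\qquad g'=\pi(1-\pi)g_0^2+\pi g_0'. \tag{B1}
$$

The standard Mills ratio estimates give $|\sigma g_0-(\kappa-w)_+|\le1$ and $-1<\sigma g_0'\le0$. Moreover, $\sigma g_0'\to-1$ as $\kappa\to\infty$ with $w$ fixed.

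**Choice of parameters.** Define $w_*<0$ by

$$
\gamma_2\,r\,(\kappa/\sigma)\,\varphi_q(w_*)=6\gamma_*,
$$

so that $w_*\sim-\sqrt{2q\ln\kappa}$. Choose $\beta$ so that $t(w_*)=0$, and choose $\alpha$ so that $\mathsf F(q)=r$. Then $\beta\sim\kappa^2/(2\sigma)$. Also $\pi(w)\to1$ for each fixed $w$, which gives $\alpha\kappa^2\to r\sigma^2=B(r)$.

At another overlap $q'$, the zero of $t$ is

$$
w_*'=\kappa-(\kappa-w_*)\sqrt{(1-q')/\sigma}.
$$

**The multipliers.** Let $q'\to q$ as $\kappa\to\infty$, so that $w'_*=o(\kappa)$. For integers $j,l\ge1$, we claim that at overlap $q'$,

$$
\mathbb E\big[\pi^j(1-\pi)^lg_0^4\big]\sim(\kappa/\sigma)^3\varphi_{q'}(w'_*)\int_0^1x^{j-1}(1-x)^{l-1}dx. \tag{B2}
$$

The region $|w|>\kappa/2$ contributes at most $e^{-c\kappa^2}$. This is negligible because $\varphi_{q'}(w_*')=e^{-o(\kappa^2)}$.

On $|w|\le\kappa/2$, change variables by $dt=g_0\,dw$. Here $g_0\asymp\kappa$, so $|w-w_*'|\le C|t|/\kappa$ and $\varphi_{q'}(w)/\varphi_{q'}(w_*')\le e^{o(1)|t|}$. For fixed $t$, both this ratio and $\sigma g_0/\kappa$ tend to one. Since $\pi(1-\pi)\le e^{-|t|}$, dominated convergence proves Eq. (B2).

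The integral equals $1/6$ for $(j,l)=(2,2)$ and $1/3$ for $(3,1)$. Put $\Omega=\alpha(\kappa/\sigma)^3\varphi_{q'}(w_*')/6$. Since $\alpha\to0$ and $g_0'$ is bounded, Eqs. (B1) and (7) give

$$
\begin{aligned}
\alpha\,\mathbb Eg'^2&=(1+o(1))\,\Omega+o(1),\\
\mathsf F'(q')&=-(3+o(1))\,\Omega-2\alpha\,\mathbb E[\pi^3g_0^2g_0']+o(1).
\end{aligned}\tag{B3}
$$

At $q'=q$, we have $\Omega\to\gamma_*/\gamma_2$ and $\alpha\mathbb E[\pi^3g_0^2g_0']\to-r/\sigma$. This proves Eq. (8).

**Uniqueness.** A fixed point $q'=\mathsf Q(r')$ satisfies

$$
B(r')=\alpha\,\mathbb E\big[\pi^2(1-q')^2g_0^2\big].
$$

The right side is at most $B(r)+o(1)$, uniformly in $q'$. If $q'\le q$, it equals $B(r)+o(1)$, because $w_*'\le w_*\to-\infty$. Since $B$ is strictly increasing, all fixed points tend to $q$.

At each of them, Eq. (B3) and $-(1-q')g_0'<1$ give $T'(q')\le a+o(1)<1$. Between two such fixed points there would be a third with $T'\ge1$. Hence there is only one.

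**Non-convergence.** We have $T(q')<q'$ for $q'>q$, so each orbit stays away from one. If $D^t\to0$, Eq. (6) shows that every limit point of $Q^t$ is fixed, and thus $Q^t\to q$. When $\lambda<-1$, this requires $Q^t=q$ at some finite time.

The substitution $u=(\kappa-w)/\sqrt{1-q'}$ writes $(1-q')\mathsf F(q')$ as a Gaussian average of a fixed bounded function. Hence $T$ is real analytic on $(0,1)$. It is not constant, so only countably many initial values reach $q$. ∎

For the sign of $\Phi$, note that $\phi_\sigma(w)\ge\ln H((\kappa-w)/\sqrt\sigma)$, so $\alpha\mathbb E\phi_\sigma\ge-r\sigma/2-o(1)$. With $h=\sqrt rz$, this gives $\liminf\Phi\ge\mathbb E[\ln2\cosh h-h\tanh h]>0$.

## Appendix C: Scaling limit of the overlap map

Write $q=q_0+v_0x/\kappa$ and $v=1-q+\tau=v_0(1-x/\kappa)$. For model (9), Gaussian convolution gives exactly

$$
g_{1-q}(w)=\frac{\kappa+G}v,\qquad G=-w+d\tanh\frac{d(w-x)}v. \tag{C1}
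$$

In particular, $|g'|\le1/\tau+d^2/\tau^2$, so $\gamma=O(\alpha)$ at every saddle point. For large $\kappa$, Theorem 1 gives $T'<1$ at all of them, and $T(0)>0$. As in Appendix B, $T$ has at most one fixed point.

**The limit $\kappa\to\infty$.** The expression

$$
\mathsf F(q)=r_0\,(1+2\theta d/\kappa)(1-x/\kappa)^{-2}\,\mathbb E(1+G/\kappa)^2
$$

is smooth in $(x,1/\kappa)$ near $1/\kappa=0$. In the coordinate $x$, the map $T$ therefore converges in $C^1$ on compact sets to

$$
f(x)=a_0\big(x+\theta d-d\,\Gamma(x)\big),\qquad
\Gamma(x)=\mathbb E\tanh\frac{d(x+\sqrt{q_0}z)}{v_0}.
$$

Here $a_0=2r_0\mathsf Q'(r_0)/v_0$ lies in $(0,1)$ by Sec. IV.

**The limit $d\to\infty$.** The function $(1+\Gamma)/2$ is the distribution function of $\sqrt{q_0}z+v_0\zeta/d$, where $\zeta$ is independent of $z$ and has density $\frac12\operatorname{sech}^2$. Hence $\Gamma'\to2\varphi_{q_0}$ uniformly, and $\Gamma'$ has exponential tails uniformly in $d\ge1$.

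Since $f'<1$, the map $f$ has a single fixed point $x_*$, determined by

$$
\Gamma(x_*)=\theta-(1-a_0)x_*/(a_0d).
$$

It stays bounded because $|\theta|<1$, and so $f'(x_*)\to-\infty$. Taking $d$ and then $\kappa$ large yields the saddle point with $\gamma<1/M$ and $\lambda<-M$.

In the coordinate $y=x/d$, the map $f$ converges in $C^1$, on compact sets avoiding zero, to

$$
f_\infty(y)=a_0(y+\theta-\operatorname{sgn}y).
$$

**The orbit of zero.** Let $y^t(\kappa)$ be the coordinate of $Q^t$ when $Q^0=0$. It is continuous in $\kappa$.

Fix $\bar y<0$, and take $d$ and then $\kappa_0$ large. The saddle point lies above $\bar y$, and below the saddle point $T$ exceeds the identity. Hence $y^{t}(\kappa_0)>\bar y$ for some $t$.

As $\kappa\to\infty$, the map $T$ converges uniformly to $q\mapsto\mathsf Q\big(r_0v_0^2/(1-q+\tau)^2\big)$, which sends $[0,q_0)$ into itself. Thus $y^t(\kappa)\to-\infty$ for this fixed $t$. By continuity,

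$$
y^t\big([\kappa_0,\infty)\big)\supset(-\infty,\bar y]. \tag{C2}
$$

**Cycles.** The number $\ell=a_0(1+\theta)/(1-a_0)$ ranges over $(0,2a_0/(1-a_0))$. We can therefore choose $\theta$ so that the points

$$
y_j=\ell-\frac{2a_0^{j+1}}{1-a_0^p},\qquad 0\le j<p,
$$

satisfy $y_{p-2}<0<y_{p-1}$. Substitution shows that they form a cycle of $f_\infty$ with multiplier $a_0^p$.

For large $d$ and all large $\kappa$, the map $T^p$ is then a contraction of a fixed small interval around $y_0$, whose first $p$ images are disjoint. Equation (C2) provides $\kappa\ge\kappa_0$ for which the orbit of zero hits $y_0$. This proves case (i).

**Prescribed itineraries.** Choose $\theta$ with $0<1+\theta<a_0(1-\theta)$. Let $I_1$ have center $-(1+\theta)$ and radius $\eta$. Let $I_0$ have center zero and radius $a_0\eta/2$. For small $\eta$, they are disjoint, and $f_\infty$ has two properties:

- It sends the endpoints of $I_1$ strictly to opposite sides of $I_0$.
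- It sends the endpoints of $I_0$ strictly to opposite sides of $I_0\cup I_1$.

For large $d$, the map $T$ has the same properties, with the same sides, for all $\kappa\ge\kappa_0$.

Suppose a compact parameter interval $K$ has $y^t(K)=I_s$. If $(s,s')\ne(1,1)$, the intermediate value theorem gives a compact subinterval $K'$ with $y^{t+1}(K')=I_{s'}$. Equation (C2) starts this construction in $I_1$. Follow the sequence $1,0,s_0,s_1,\dots$ and take $\kappa$ in the intersection of the nested intervals. This proves case (ii). ∎

**Proof of Corollary 6.** At $\tau=0$, Eq. (C1) describes two atoms. The constructions of the saddle point and the cycle take place near $q_0$ and remain valid.

Fix such parameters, and replace the atoms by intervals centered at $\kappa\pm d$ with lengths $\eta e^{\pm d\kappa/v_0}$. As $\eta\to0$, the mean and variance of $\nu_w$ converge locally uniformly in $(w,\sigma)$, and they stay bounded. By Eq. (7) and dominated convergence, $T$, $T'$ and $\mathbb Eg'^2$ converge locally uniformly. The saddle point and the cycle have multipliers different from one, so both persist with the required strict inequalities. ∎

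## Appendix D: Equilibrium properties of the two-Gaussian model

We use the conditional moment method of Refs. [8,11,19]. Constants $c,C,c_i,\eta_i$ depend only on $q_0,\tau,d,\theta$. Fix a large $\kappa$, so that $\alpha$ is small and $(q,r)$ is near $(q_0,r_0)$. With high probability, $\|A\|^2\le2$. For matrices, $|\cdot|$ is the Frobenius norm.

Run the gain-controlled iteration for $k$ steps. Put

$$
m=m^k,\quad h=\tanh^{-1}m,\quad w=w^k,\quad g=g_\sigma(w),\quad b=\alpha\mathbb Eg'_\sigma(\sqrt qz)=O(\alpha).
$$

The symbol $o(\cdot)$ refers to convergence in probability as $N\to\infty$ and then $k\to\infty$, uniformly in the spin configurations. Theorem 2(c) and state evolution give

$$
Am=w+\sigma g+o(\sqrt N),\qquad A^{\mathsf T}g=h+bm+o(\sqrt N). \tag{D1}
$$

### 1. Change of measure

Let $\rho_w$ be $\nu_w$ translated to have mean zero, and let $L_w=\rho_w/\varphi_\sigma$. The density $\rho_w$ is a mixture of two Gaussians with means in $[-2d,2d]$ and variance $\sigma\tau/(\sigma+\tau)<\sigma$. Hence $L_w\le C$ and $|(\ln L_w)'(y)|\le C(1+|y|)$.

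For $\mathcal L(y)=\sum_\mu\ln L_{w_\mu}(y_\mu)$, it follows that

$$
\mathcal L\le C\alpha N,\qquad
|\mathcal L(y)-\mathcal L(y')|\le C(\sqrt N+|y|+|y'|)\,|y-y'|. \tag{D2}
$$

The definition of $L_w$ gives the scalar identity

$$
U(w+\sigma g+y)=L_w(y)\,e^{\phi_\sigma(w)+gy+\sigma g^2/2}.
$$

Let $\mathsf P$ be the product measure on $\{\pm1\}^N$ with mean $m$, and set $u=J-m$. State evolution gives $|g|^2=Nr+o(N)$ and $h\cdot m=Nr\sigma+o(N)$. Together with Eq. (D1), this yields

$$
\prod_\mu U((AJ)_\mu)=e^{N\Phi+o(N)}\,\mathsf P(J)\,W(J),\qquad
W(J)=e^{b\,m\cdot u+\mathcal L(Au)}\le e^{C\alpha N}. \tag{D3}
$$

We also need a bound for one pattern. Let $\zeta\sim\mathcal N(0,\sigma I_2+\Delta)$ and $y\in\mathbb R^2$. Then

$$
\ln\mathbb E\big[L_w(y_1+\zeta_1)L_w(y_2+\zeta_2)\big]\le\tfrac12g'_\sigma(w)\operatorname{tr}\Delta+C(|y|^2+|\Delta|^2). \tag{D4}
$$

Indeed, the expectation equals one at $(y,\Delta)=0$. Differentiating the Gaussian density shows that its linear term is $\frac12g'\operatorname{tr}\Delta$, because $\rho_w$ is centered with variance $\sigma+\sigma^2g'$. Its second derivatives are bounded for $|\Delta|\le\sigma/2$, because $L_w\le C$. For larger $\Delta$, the inequality follows directly from the bounds on $L_w$ and $g'$.

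### 2. Conditional weight of two replicas

Let $\mathcal F$ be generated by $Am^t$ and $A^{\mathsf T}g^t$ for $t\le k$. Let $\Pi$ and $\hat\Pi$ project onto the spans of the $m^t$ and the $g^t$. Gaussian conditioning [3,16] gives

$$
A=\hat\Pi A+\hat\Pi^\perp A\Pi+\hat\Pi^\perp\tilde A\Pi^\perp. \tag{D5}
$$

The first two terms are $\mathcal F$-measurable, and $\tilde A$ is a copy of $A$ independent of $\mathcal F$.

With high probability, $\|\hat\Pi^\perp A\Pi\|^2\le2\alpha$. To see this, let $e_t$ be the Gram–Schmidt vectors of the $m^t$. Conditioning at step $t$ gives $\hat\Pi^\perp Ae_t=\hat\Pi^\perp\zeta_t$, with independent $\zeta_t\sim\mathcal N(0,I_P/N)$. The Gram matrix of the $\zeta_t$ tends to $\alpha I$.

For two configurations, let $\mathbf u=(u^1,u^2)$, and sum $\mathcal L$ over columns. Define the $\mathcal F$-measurable quantities

$$
X=\mathbf u^{\mathsf T}\mathbf u/N-\sigma I_2,\qquad Y=|\Pi\mathbf u|/\sqrt N,\qquad V=|\hat\Pi A\mathbf u|/\sqrt N.
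$$

Since $|J|^2=N$,

$$
N\operatorname{tr}X=-2m\cdot(u^1+u^2)+o(N). \tag{D6}
$$

By Eq. (D5), $A\mathbf u=y+y'+\hat\Pi^\perp\zeta$, where $y=\hat\Pi A\mathbf u$ and $|y'|^2\le2\alpha NY^2$. The rows of $\zeta$ are independent centered Gaussians with covariance $\sigma I_2+\Delta$, where $\Delta=X-\mathbf u^{\mathsf T}\Pi\mathbf u/N$. Assume $|\Delta|\le\sigma/2$.

The event $E=\{|\hat\Pi\zeta|\le N^{1/4}\}$ is independent of $\hat\Pi^\perp\zeta$ and has probability at least $1/2$. We may insert it at the cost of a factor two. The event $|\hat\Pi^\perp\zeta|>N^{2/3}$ has superexponentially small probability. By Eq. (D2), we may thus replace $\hat\Pi^\perp\zeta$ by $\zeta$ on $E$ at a cost $e^{o(N)}$.

Now substitute $\zeta'=\zeta+(1-\delta)y$, with $0<\delta<1$. The cross term in the Gaussian density is $o(N)$ on $E$, since $y=\hat\Pi y$. Dropping $E$ and applying Eq. (D4) gives

$$
\frac1N\ln\mathbb E\big[e^{\mathcal L(A\mathbf u)}\mid\mathcal F\big]\le
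\Big(\frac{(1-\delta)^2}{2(\sigma-|\Delta|)}+C\delta^2\Big)V^2+\frac b2\operatorname{tr}\Delta+C\alpha(Y^2+|\Delta|^2)+o(1).
$$

Here $\operatorname{tr}\Delta=\operatorname{tr}X-Y^2$. By Eq. (D6), the term $\frac b2\operatorname{tr}X$ cancels the factors $e^{b\,m\cdot u}$ in $W$. Fix a small $\delta$. There are then $c_0,\eta_0>0$ such that, whenever $|X|+Y\le\eta_0$,

$$
\frac1N\ln\mathbb E\big[W(J^1)W(J^2)\mid\mathcal F\big]\le\frac{V^2}{2(\sigma+3c_0)}+C\alpha(|X|+Y)^2+o(1). \tag{D7}
$$

### 3. Entropic cost and upper bound

The function $\xi\mapsto\ln\mathsf P[e^{\xi\cdot Au}]$ vanishes at zero together with its gradient. Its Hessian is $AS_\xi A^{\mathsf T}$, where $S_\xi=\operatorname{diag}\operatorname{sech}^2(h+A^{\mathsf T}\xi)$. We claim that for some $\eta_1>0$, with high probability,

$$
\|AS_\xi A^{\mathsf T}\|\le\sigma+c_0\qquad\text{for all }|\xi|\le\eta_1\sqrt N. \tag{D8}
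$$

The argument resembles the local convexity estimate for the Hopfield model [20].

Consider the Hebbian field $\bar h=(\kappa/v)A^{\mathsf T}\mathbf 1$. Its coordinates are independent centered Gaussians, with a variance $\bar r$ that is close to $r_0$ for large $\kappa$. Equations (C1) and (D1) give $|h-\bar h|^2\le C\alpha N+o(N)$. Put $\bar S=\operatorname{diag}\operatorname{sech}^2\bar h$ and $\bar\sigma=\mathbb E\operatorname{sech}^2(\sqrt{\bar r}z)$.

Rotate $\mathbb R^P$ so that $\mathbf 1$ lies along the first axis. All other rows of $A$ are then independent of $\bar S$. Up to $o(1)$, the blocks of $A\bar SA^{\mathsf T}$ obey the following bounds.

- The first diagonal entry is $\mathbb E[z^2\operatorname{sech}^2(\sqrt{\bar r}z)]\le\bar\sigma$.
- The off-diagonal block has norm at most $\sqrt\alpha$.
- The remaining block has norm at most $(\sqrt{\bar\sigma}+\sqrt\alpha)^2$, by Chevet's inequality.

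Hence $\|A\bar SA^{\mathsf T}\|\le\sigma+c_0/3$ for large $\kappa$.

The entries of $S_\xi$ exceed those of $\bar S$ by more than $c_0/6$ on a set of at most $\delta'N$ indices, where $\delta'=C(\eta_1^2+\alpha)$. By Gaussian concentration and a union bound, every submatrix of $A$ with at most $\delta'N$ columns has norm at most $\sqrt\alpha+C\sqrt{\delta'\ln(1/\delta')}$. Its square is below $c_0/3$ for small $\eta_1$ and $\alpha$. The other indices add at most $\|A\|^2c_0/6\le c_0/3$. This proves Eq. (D8).

Apply Chernoff's bound over a fine net in the range of $\hat\Pi$, whose dimension does not grow with $N$. For $0\le x\le\sigma\eta_1$, we get

$$
\mathsf P^{\otimes2}(V\ge x)\le\exp\Big(-\frac{Nx^2}{2(\sigma+2c_0)}+o(N)\Big). \tag{D9}
$$

Hoeffding's inequality, with a net for $Y$, likewise gives $\mathsf P^{\otimes2}(|X|+Y\ge x)\le e^{-cNx^2+o(N)}$. Thus Eq. (D9) also holds with $V$ replaced by $\Theta=\max\{V,c_1(|X|+Y)\}$, for a small $c_1$.

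Put $\eta_2=\min(\sigma\eta_1,c_1\eta_0)$. On slices of $\{\Theta\le\eta_2\}$ of width $1/N$, the cost (D9) exceeds the gain (D7) when $\alpha$ is small. On $\{\Theta>\eta_2\}$, use $W\le e^{C\alpha N}$. Markov's inequality then gives, for each fixed $x\in[0,\eta_2]$,

$$
\mathsf P^{\otimes2}\big[W(J^1)W(J^2);\ \Theta\ge x\big]\le e^{-cNx^2+o(N)}. \tag{D10}
$$

Taking $x=0$ in Eqs. (D3) and (D10) proves $\ln Z\le N\Phi+o(N)$.

### 4. Lower bound

Put $\bar u=\sqrt{\sigma N}\,u/|u|$. Let $\mathcal T$ be the set of configurations for which $|\Pi u|$, $|\hat\Pi Au|$ and $|\hat\Pi\tilde A\bar u|$ are all at most $N^{1/4}$. Define

$$
\hat Z=\mathsf P\big[e^{\mathcal L(\tilde A\bar u)};\ \mathcal T\big].
$$

On $\mathcal T$, we have $m\cdot u=o(N)$ and $|u-\bar u|=o(\sqrt N)$. Equation (D5) then gives $|Au-\tilde A\bar u|=o(\sqrt N)$. By Eqs. (D2) and (D3),

$$
Z\ge e^{N\Phi+o(N)}\hat Z.
$$

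The first two conditions defining $\mathcal T$ hold with $\mathsf P$-probability tending to one, since the corresponding squared norms have mean $O(k)$. Given $J$, the vector $\tilde A\bar u$ has law $\mathcal N(0,\sigma I_P)$, and the weight $e^{\mathcal L}$ changes this law to $\bigotimes_\mu\rho_{w_\mu}$. Under that centered law, the third squared norm also has mean $O(k)$. Hence $\mathbb E[\hat Z\mid\mathcal F]\to1$.

For the second moment, apply Eq. (D4) with $y=0$ and $\operatorname{tr}\Delta=0$:

$$
\mathbb E[\hat Z^2\mid\mathcal F]\le\mathsf P^{\otimes2}\big[e^{C\alpha(u^1\cdot u^2)^2/N}\big]\le2.
$$

The last step holds for small $\alpha$, because $u^1\cdot u^2$ is a sum of $N$ independent bounded centered variables. By the Paley–Zygmund inequality, $\hat Z\ge1/3$ with probability at least $1/10$.

On the convex set $\|A\|^2\le2$, the function $N^{-1}\ln Z$ is Lipschitz in the Frobenius norm, with a constant independent of $N$. By Gaussian concentration, it is within $o(1)$ of a deterministic number. The lower bound therefore holds with probability tending to one, which proves Theorem 5(a).

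Finally, divide Eq. (D10) by $(\mathsf P[W])^2=e^{o(N)}$. This shows that $X\to0$ under the product of two Gibbs measures. Parts (b) and (c) follow from

$$
J^1\cdot J^2/N=q+X_{12}-\tfrac12\operatorname{tr}X+o(1),\qquad
|\langle J\rangle-m|^2/N=\langle X_{12}\rangle .\qquad ∎
$$
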